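# The Least Error of Noisy Boolean Formulas – An Exact Solution for Odd Fan-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately formulas can compute when their gates are arbitrary Boolean functions of at most $k$ inputs, with $k\ge3$ odd, and each gate is inverted independently with probability $\epsilon$. The error curve known for random majority formulas turns out to be a limit for all formulas. At every noise level, the majority tree carries a bit through $\ell$ layers with the least possible error. For positive noise below the threshold, all functions that depend on at least $n_0(k,\epsilon)$ variables have the same infimum error $\delta_\infty$, which no formula attains. The best error at depth $L$ for each such function is $\delta_\infty+\Theta(\kappa^L)$, where $\kappa$ is the relaxation rate of the majority map. For $k=3$, $\delta_\infty=\frac12-\frac12\sqrt{(1-6\epsilon)/(1-2\epsilon)}$ and $\kappa=6\epsilon$.

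---

A noise threshold tells us whether unreliable components can be assembled into a computer that does better than guessing. It does not tell us how much better. Below the threshold, the natural question is how small the output error can be made, and at what cost.

We use the model of von Neumann [1]. A *formula* is a finite rooted tree whose leaves carry noiseless variables, negated variables or constants $\pm1$. Its other nodes, including the root, are gates. Each gate computes its own Boolean function of at most $k$ arguments, and its output is inverted independently with probability $\epsilon\in(0,1/2)$. The *size* is the number of gates, and the *depth* of a leaf is the number of gates between it and the output. The *error* $\delta$ with respect to a function $f$ is the largest probability, over all inputs, that the output differs from $f$.

Pippenger [2], Feder [3], and Evans and Schulman [4] bounded the tolerable noise and the required depth. The exact threshold for odd $k$,

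$$\epsilon^*=\frac12-\frac{2^{k-2}}{k\binom{k-1}{(k-1)/2}},$$

is due to Hajek and Weller [5] for $k=3$ and to Evans and Schulman [6] in general. Two-input gates were treated in [7,8]. From this work we use one result: for odd $k\ge3$ and $\epsilon<\epsilon^*$, every Boolean function has a formula with $\delta<1/2$ [5,6].

Mozeika, Saad and Raymond [9,10] identified $\epsilon^*$ as a phase transition of random majority formulas, and calculated their error at each depth. Put $\theta=1-2\epsilon$. The magnetization, or mean output, of layer $\ell$ obeys

$$m(\ell+1)=\theta M_k(m(\ell)),\qquad M_k(m)=\frac{\int_0^m(1-y^2)^{(k-1)/2}\,dy}{\int_0^1(1-y^2)^{(k-1)/2}\,dy},\tag{1}$$

where $M_k(m)$ is the mean of the majority of $k$ independent spins of mean $m$. On $(0,1)$, $M_k$ is strictly concave and strictly increasing in both $m$ and $k$.

From now on $m(0)=1$, so that $m(\ell)$ decreases to the largest fixed point $m_\infty$. Write

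$$\delta(\ell)=\tfrac12[1-m(\ell)],\qquad \delta_\infty=\tfrac12(1-m_\infty),\qquad \kappa=\theta M_k'(m_\infty).$$

For $\epsilon<\epsilon^*$ we have $m_\infty>0$ and $0<\kappa<1$. The fixed point for $k=3$ goes back to [1].

These quantities describe one construction. Mozeika and Saad [11] showed that majority-like gates have the best threshold among the random formulas they consider. Kanoria and Montanari [12] bounded the order of the error exponent on trees of noiseless gates with noisy leaves. We know of no earlier lower bound that matches $\delta_\infty$ below the threshold. In this Letter we show that no choice of gates or wiring improves on $\delta(\ell)$, $\delta_\infty$ or $\kappa$, in the following sense.

**Theorem 1.** *Let $k\ge3$ be odd and $0<\epsilon<1/2$. If $f$ depends on a variable that occurs in a formula only at depth $\ell$ or more, then $\delta\ge\delta(\ell)$. The complete majority tree of depth $\ell$ on one variable attains this bound. If $f$ depends on $n$ variables, every formula has $\delta\ge\delta(\lceil\log_k n\rceil)$.*

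**Theorem 2.** *Let $k\ge3$ be odd, $0<\epsilon<\epsilon^*$ and $\nu=\log_k(1/\kappa)$. There are $n_0$ and $c>0$, depending only on $k$ and $\epsilon$, such that if $f$ depends on at least $n_0$ variables, every formula of size at most $s$ has*

$$\delta\ge\delta_\infty+c\,s^{-\nu}.$$

*Conversely, for every $f$ and all large $s$, some formula of size at most $s$ has $\delta\le\delta_\infty+C s^{-\nu}$, where $C=C(f,k,\epsilon)$. Both statements also hold for formulas of depth at most $L$, with $\kappa^L$ in place of $s^{-\nu}$.*

Majority is clearly the best way to combine equally reliable, symmetric copies of a bit. The difficulty is that a formula may first create biased copies, each more reliable for one value of the bit, and combine them later. We must control all such biases without any loss.

The reduction to a deep variable and the weighting of leaves by depth come from [2,4]. Following the two possible output laws of a node with a bias-dependent distance is the method of [5,6,8]. The new steps are a sharp inequality for one gate (Lemmas 1–3) and an additive form of it (Lemma 4).

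Fix two inputs $x^+$ and $x^-$. The *state* of a node is the pair $(m_+,m_-)$ of its magnetizations on these inputs. Its *width* is

$$D=\tfrac12\left|\operatorname{artanh}m_+-\operatorname{artanh}m_-\right|.$$

We set $D=0$ if $m_+=m_-$, and $D=\infty$ if they differ and one of them is $\pm1$. For finite $d$, the states with $D\le d$ form a compact set. The identity $\tanh(h+d)-\tanh(h-d)=2\sinh2d/(\cosh2d+\cosh2h)$ gives

$$\tfrac12|m_+-m_-|\le\tanh D.\tag{2}$$

We pad all gates to exactly $k$ arguments with constant leaves. The arguments of a gate are independent on each input, because they come from disjoint subtrees.

We begin with threshold rules. Take independent spins $S_1,\dots,S_k$ with means $\tanh(h_j+t)$, and fix $1\le r\le k$. Let $P(t)$ be the probability that at least $r$ spins equal $+1$, and let $p=P'$. Write $P_0$ and $p_0$ for the case $h=0$, $r=(k+1)/2$. Then $p_0$ is even and $2P_0(-d)=1-M_k(\tanh d)$. Put $H(d)=p_0(d)/P_0(-d)$.

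**Lemma 1.** *For all real $\tau$ and all $d\ge0$,*

$$\frac{p(\tau-d)}{P(\tau-d)}\cdot\frac{p(\tau+d)}{1-P(\tau+d)}\le H(d)^2.\tag{3}$$

*Equality requires $r=(k+1)/2$ and $h_j=-\tau$ for all $j$.*

*Proof.* Absorb $\tau$ into the fields $h_j$, so that $\tau=0$. Differentiation gives

$$p(t)=\sum_j\frac{\Pr(\text{exactly } r-1\text{ spins other than }S_j\text{ equal }+1)}{2\cosh^2(h_j+t)}.$$

In every configuration counted here, the other spins sum to $a=2r-k-1$. Put $y=\tanh t$ and $b_j=\tanh h_j$. Since $\cosh(h_j+t)=\cosh h_j\cosh t\,(1+b_jy)$, we obtain

$$p(t)=\frac{e^{at}}{\cosh^{k+1}t}\prod_i\frac1{1+b_iy}\sum_j\frac{c_j}{1+b_jy},$$

with constants $c_j>0$. In particular $p_0(t)\propto\cosh^{-k-1}t$. Define $g(t)=\sqrt{p(t)p(-t)}/p_0(t)$. Symmetrizing the double sum yields

$$g(t)^2\propto\prod_i\frac1{1-b_i^2y^2}\ \sum_{j,l}c_jc_l\,\frac{1-b_jb_ly^2}{(1-b_j^2y^2)(1-b_l^2y^2)}.$$

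If $|b_j|\ge|b_l|$, then $(1-b_jb_ly^2)/(1-b_j^2y^2)$ is positive and nondecreasing in $y^2$. Hence $g$ is nondecreasing for $t\ge0$, and strictly increasing unless $h=0$. By the Cauchy–Schwarz inequality,

$$P(-d)[1-P(d)]=\int_d^\infty p(-t)\,dt\int_d^\infty p(t)\,dt\ge\Big(\int_d^\infty g\,p_0\,dt\Big)^2\ge g(d)^2P_0(-d)^2.$$

This is (3). Equality in the last step forces $h=0$. Equality in Cauchy–Schwarz then makes $p(t)/p(-t)=e^{2at}$ constant, so $a=0$. ∎

Integrating (3) gives a bound for an arbitrary gate $\alpha$. Let $A_\pm$ be its mean outputs on $x^\pm$ *before* its own noise acts.

**Lemma 2.** *If every argument has width at most $d$, where $0<d<\infty$, then*

$$\tfrac12|\arcsin A_+-\arcsin A_-|\le u_0:=\arcsin M_k(\tanh d).\tag{4}$$

*If $|A_+-A_-|=2\sin u_0$, then up to negations of the arguments and output, $\alpha$ is majority and every argument has state $(\tanh d,-\tanh d)$.*

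*Proof.* First consider a threshold rule whose arguments have means $\tanh(h_j\pm d)$. Define

$$z(t)=\arcsin[2P(t)-1],\qquad u(d)=\max_\tau\tfrac12[z(\tau+d)-z(\tau-d)].$$

The maximum is attained, because the difference vanishes as $|\tau|\to\infty$. Thus $0\le u<\pi/2$. The derivative $z'=p/\sqrt{P(1-P)}$ is bounded, by (3) with $d=0$. So $u$ is Lipschitz, and $u(0)=0$.

Take a point $d>0$ at which $u$ is differentiable, and a maximizing $\tau$. Use subscripts $\pm$ for values at $\tau\pm d$. Stationarity in $\tau$ gives $z'_+=z'_-$, and therefore $u'=z'_+=z'_-$. Write $z_\pm=w\pm u$, so that $\cos w>\sin u$. Then

$$4P_-(1-P_+)=(\cos w-\sin u)^2,\qquad 4P_+(1-P_-)=(\cos w+\sin u)^2.$$

Lemma 1 now gives

$$u'^2=z'_+z'_-\le H^2\sqrt{\frac{P_-(1-P_+)}{P_+(1-P_-)}}=H^2\,\frac{\cos w-\sin u}{\cos w+\sin u}\le H^2\,\frac{1-\sin u}{1+\sin u}.$$

Consequently $-[\ln(1-\sin u)]'\le H=-[\ln P_0(-d)]'$ almost everywhere. Integration from $0$ gives $1-\sin u(d)\ge2P_0(-d)$, that is, $u(d)\le u_0$. This proves (4) for threshold rules. By Lemma 1, $u(d)=u_0$ is possible only if $r=(k+1)/2$ and all $h_j$ are equal.

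Next consider general arguments. A state with $0<D\le d$ can be written as

$$(m_+,m_-)=\sigma\,(\tanh(h+d),\tanh(h-d)),\qquad 0<|\sigma|\le1.$$

Indeed, the width of $(m_+,m_-)/\sigma$ passes continuously from $D$ to $\infty$ as $|\sigma|$ decreases from $1$ to $\max|m_\pm|$. Such an argument is a spin of width exactly $d$ followed by an independent random inversion. An argument of width $0$ can be generated while ignoring such a spin. Averaging over this extra randomness replaces $\alpha$ by a function $\tilde\alpha:\{\pm1\}^k\to[-1,1]$ of spins with means $\tanh(h_j\pm d)$.

The likelihood ratio of the two spin laws is proportional to $\exp(2d\sum_jS_j)$. As in the Neyman–Pearson lemma, every linear functional of $(A_+,A_-)$ is therefore maximized over $\tilde\alpha$ by a threshold rule, its negation or a constant. So $(A_+,A_-)$ lies in the convex hull of points that satisfy (4). But (4) is equivalent to

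$$\sqrt{(1+A_+)(1+A_-)}+\sqrt{(1-A_+)(1-A_-)}\ge2\cos u_0,$$

and the left side is concave. This proves (4) in general.

Finally, suppose $A_+-A_-=2\sin u_0$, negating the output if necessary. Some threshold rule does at least as well. Its difference of means has the form $2\cos w\sin u$ with $u\le u_0$, so $u=u_0$ and $w=0$. The first equality makes it a majority rule with equal fields, and the second makes these fields zero.

For $h=0$ the unique maximizer of $A_+-A_-$ is $\tilde\alpha=\operatorname{sgn}\sum_jS_j$. This function ignores no spin, and reversing $S_j$ can change it by $2$. By construction the change is at most $2|\sigma_j|$. Hence $|\sigma_j|=1$ for all $j$, which gives the stated form. ∎

Lemma 2 takes a bound on widths and returns a bound on angles. The gate noise converts it back into a bound on widths, without loss. Let $\Phi(d)=\operatorname{artanh}[\theta M_k(\tanh d)]$ be the map (1) expressed in widths.

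**Lemma 3.** *Let $0<d<\infty$ and $\tanh d\ge m_\infty$. If every argument of a noisy gate has width at most $d$, its output has width at most $\Phi(d)$. Equality holds only in the majority configurations of Lemma 2.*

*Proof.* Put $\mu=\theta\sin u_0$, so that $\mu\ge m_\infty$. We first check that

$$1+\mu^2>2\theta^2.\tag{5}$$

This is clear for $\theta\le2/3$. For $\theta>2/3$, the inequality $M_k\ge M_3$ gives $m_\infty^2\ge3-2/\theta$, and

$$4-\frac2\theta-2\theta^2=\frac{2(1-\theta)(\theta^2+\theta-1)}{\theta}>0.$$

Assume $A_+\ge A_-$, negating the output if necessary. By (4), the interval $[\arcsin A_-,\arcsin A_+]$ can be enlarged to an interval $[w-u_0,w+u_0]$ inside $[-\pi/2,\pi/2]$. A proper enlargement strictly increases the width of the output state $(\theta A_+,\theta A_-)$. After the enlargement, this width $D$ satisfies

$$\tanh2D=\frac{\theta(A_+-A_-)}{1-\theta^2A_+A_-}=\frac{2\mu\cos w}{1+\mu^2-\theta^2\sin^2w}.$$

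Since $\tanh2\Phi(d)=2\mu/(1+\mu^2)$, we find

$$\frac{\tanh2\Phi(d)}{\tanh2D}-1=\frac{(1-\cos w)\,[1+\mu^2-\theta^2(1+\cos w)]}{(1+\mu^2)\cos w}.\tag{6}$$

By (5), this is positive unless $w=0$. Equality thus requires $w=0$ and no enlargement. Then $A_+-A_-=2\sin u_0$, and Lemma 2 applies. ∎

*Proof of Theorem 1.* Choose $x^\pm$ that differ only in the given variable and have $f(x^\pm)=\pm1$. We claim that for $\ell\ge1$, a subtree containing this variable only at depth $\ell$ or more has width at most $\operatorname{artanh}m(\ell)$.

If the subtree is a leaf, its width is $0$. If its root is a gate and $\ell=1$, the claim holds because $|m_\pm|\le\theta=m(1)$. Lemma 3 gives the inductive step. By (2), the output satisfies

$$1-2\delta\le\tfrac12(m_+-m_-)\le m(\ell).$$

The majority tree attains equality by (1). Finally, at most $k^{\ell-1}$ leaves have depth less than $\ell$. For $\ell=\lceil\log_kn\rceil$ this number is less than $n$, so one of the $n$ variables occurs at none of them. ∎

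Theorem 1 still allows each function to have an error slightly below $\delta_\infty$. To exclude this, we must account for the leaves that carry the *other* variables. They act as constants on $x^\pm$ and weaken the signal. From now on $\epsilon<\epsilon^*$, and $d_\infty=\operatorname{artanh}m_\infty$. Thus $\Phi(d_\infty)=d_\infty>0$ and $\Phi'(d_\infty)=\kappa$.

**Lemma 4.** *There is $K=K(k,\epsilon)>0$ such that any noisy gate with finite argument widths $d_\infty+\eta_j$ and output width $d_\infty+\eta$ satisfies*

$$e^{K\eta}\le1-\kappa+\frac\kappa k\sum_je^{K\eta_j}.\tag{7}$$

*Proof.* We first establish a local bound. There are $r_0,C_0>0$ such that, whenever the argument widths are *at most* $d_\infty+\xi_j$ with all $|\xi_j|\le r_0$,

$$\eta\le\frac\kappa k\sum_j\xi_j+C_0|\xi|^2.\tag{8}$$

Consider a majority gate whose arguments have means $\tanh[h_j\pm(d_\infty+\xi_j)]$, and write $\eta=R(h,\xi)$. Near the origin, $R$ is smooth, increasing in each $\xi_j$, even in $h$, and invariant under simultaneous permutations of $h$ and $\xi$. Also $R(0,0)=0$ and $\partial_{\xi_j}R(0,0)=\kappa/k$.

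The Hessian of $R$ in $h$ at the origin is negative definite. By permutation symmetry, it suffices to check two directions.

(a) Let $h=(t,\dots,t)$. The angles $\arcsin A_\pm$ are $z_0(t\pm d_\infty)$, where $z_0=\arcsin(2P_0-1)$ is odd and $z_0'>0$. Their half-difference is $u_0+O(t^2)$. Their midpoint is therefore $z_0'(d_\infty)t+O(t^2)$, both before and after the enlargement in Lemma 3. Equations (5) and (6) give $R\le-c_1t^2$ for small $t$, with $c_1>0$.

(b) Let $h=(t,-t,0,\dots,0)$. Conditioning on whether $S_1=S_2$ gives

$$A_+=-A_-=\frac{A_{=}\cosh2d_\infty+M_{k-2}(m_\infty)\cosh2t}{\cosh2d_\infty+\cosh2t},$$

where the conditional mean $A_{=}$ does not depend on $t$. At $t=0$ this equals $M_k(m_\infty)$, which exceeds $M_{k-2}(m_\infty)$. Hence $A_{=}>M_{k-2}(m_\infty)$, and the second derivative in $t$ is negative.

For small $h$ and $\xi$, Taylor's theorem now gives

$$R(h,\xi)\le\frac\kappa k\sum_j\xi_j-c_2|h|^2+O(|h||\xi|+|\xi|^2),\qquad c_2>0.$$

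Completing the square in $|h|$ and using monotonicity in $\xi$ proves (8) on an open neighborhood $U$ of the equality configurations of Lemma 3 at $d=d_\infty$.

Outside $U$, Lemma 3 gives $\eta<0$ when all argument widths are at most $d_\infty$. There are finitely many gates, and $\eta$ is continuous in the argument states. The compact sets $\{D\le d_\infty+r_0\}$ shrink to $\{D\le d_\infty\}$ as $r_0\to0$. Hence, for small $r_0$, we have $\eta\le-r_0$ outside $U$ whenever all argument widths are at most $d_\infty+r_0$. This completes the proof of (8).

We also need a global bound. The function $\Phi$ is bounded, has $\Phi'(d_\infty)<1$, and satisfies $\Phi(d)<d$ for $d>d_\infty$. So Lemma 3 provides $\kappa'<1$ with $\eta\le\kappa'\eta_*$ whenever $\eta_*=\max_j\eta_j\ge0$.

Choose $T_2\ge T_1>0$ such that

$$e^{-(1-\kappa')T_1}\le\frac\kappa k,\qquad \frac\kappa k[(k-1)T_1-T_2]+1\le\ln(1-\kappa).$$

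If $K\eta_*\ge T_1$, then $e^{K\eta}\le e^{\kappa'K\eta_*}\le(\kappa/k)e^{K\eta_*}$, which implies (7).

Otherwise set $v_j=\max(K\eta_j,-T_2)\in[-T_2,T_1]$. For $K\ge T_2/r_0$, the bound (8) with $\xi=v/K$ gives

$$K\eta\le\frac\kappa k\sum_jv_j+\frac{C_0}K|v|^2.\tag{9}$$

If some $v_j=-T_2$ and $K\ge C_0kT_2^2$, then (9) gives $e^{K\eta}\le1-\kappa$, which again implies (7).

In the remaining case $v_j=K\eta_j$ for all $j$. The function $\Lambda(v)=\ln[1-\kappa+(\kappa/k)\sum_je^{v_j}]$ has a positive definite Hessian everywhere, since $0<\kappa<1$. On the cube $[-T_2,T_1]^k$ it therefore satisfies

$$\Lambda(v)\ge\frac\kappa k\sum_jv_j+c_3|v|^2,$$

with $c_3>0$ independent of $K$. For $K\ge C_0/c_3$, (9) implies (7). ∎

*Proof of Theorem 2.* To include leaves of infinite width, define

$$\Psi(D)=\min\{e^{K(D-d_\infty)}-1,\ B_1\},\qquad B_0=-\Psi(0)>0.$$

Here $B_1$ is chosen so large that

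$$\frac\kappa k(B_1-k+1)\ge e^{K(\operatorname{artanh}\theta-d_\infty)}-1.$$

Every gate output has width at most $\operatorname{artanh}\theta$, so it never reaches the cap $B_1$. Every gate then satisfies

$$\Psi(D_{\rm out})\le\frac\kappa k\sum_j\Psi(D_j).\tag{10}$$

If no argument reaches the cap, this is (7). Otherwise it follows from $\Psi\ge-1$ and the choice of $B_1$.

Give a leaf at depth $\ell$ the weight $(\kappa/k)^\ell$. Let $W$ be the total weight, and $W_i$ the weight of the leaves that carry variable $i$ or its negation. For each of the $n$ variables on which $f$ depends, choose inputs $x_i^\pm$ that differ only in that variable and have $f(x_i^\pm)=\pm1$. Let $D^{(i)}$ be the output width for this pair.

Leaves carrying variable $i$ have width $\infty$, and all others have width $0$. Iterating (10) gives

$$K(D^{(i)}-d_\infty)\le\Psi(D^{(i)})\le B_1W_i-B_0(W-W_i).$$

Since $\sum_iW_i\le W$, for $n\ge n_0:=2(B_0+B_1)/B_0$ we obtain

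$$\frac1n\sum_i(D^{(i)}-d_\infty)\le-\frac{B_0W}{2K}.$$

Concavity gives $\tanh D\le m_\infty+(1-m_\infty^2)(D-d_\infty)$ for $D\ge0$. By (2), the mean error over the $2n$ inputs $x_i^\pm$, and hence $\delta$, is at least

$$\delta_\infty+\frac{(1-m_\infty^2)B_0}{4K}\,W.\tag{11}$$

It remains to bound $W$. The numbers $k^{-\ell}$ form a probability distribution on the leaves, of which there are at most $ks$. The mean depth under this distribution equals its entropy in base $k$, so it is at most $\log_k(ks)$. Since $W$ is the mean of $\kappa^\ell$, Jensen's inequality gives

$$W\ge\kappa^{\log_k(ks)}=\kappa\,s^{-\nu}.$$

For depth at most $L$ we have $W\ge\kappa^L$ directly. This proves both lower bounds.

For the converse, take a formula for $f$ with error below $1/2$ [5,6], and feed $k^\ell$ copies of it into a complete majority tree of depth $\ell$. On each input, the magnetization multiplied by $f$ follows the map (1) from a positive initial value. It converges to $m_\infty$, and each step multiplies its deviation $e_\ell$ by $\kappa+O(|e_\ell|)$. The deviations are summable, so $e_\ell=O(\kappa^\ell)$. The new formula has depth $\ell+O(1)$ and size $O(k^\ell)$, with constants depending on $f$. This gives both upper bounds. ∎

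For three-input gates, $M_3(m)=(3m-m^3)/2$ and $\kappa=6\epsilon$. For $0<\epsilon<1/6$, the least error at depth $L$ of any fixed function that depends on at least $n_0$ variables is therefore

$$\frac12\left(1-\sqrt{\frac{1-6\epsilon}{1-2\epsilon}}\right)+\Theta\big((6\epsilon)^L\big).$$

The first term is the curve in Fig. 2(a) of [9]. At $\epsilon=0.1$ it equals $0.1464\ldots$, and the least excess error at size $s$ decays as $s^{-\nu}$ with $\nu\approx0.465$. Theorem 1 also covers small functions. At the same noise level, no formula of three-input gates computes the seven-variable majority studied in [9] with error below $\delta(2)=0.1224$.

The inputs used in (11) do not depend on the formula. The lower bounds of Theorem 2 therefore remain valid when the error on each input is first averaged over an ensemble of formulas, as it is in [9]. For odd $n\ge n_0$, the random formulas that compute the majority of $n$ variables in [9] thus have both the optimal limiting error and the optimal relaxation rate.

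Some restriction on $n$ is necessary in Theorem 2, and it cannot be uniform in $\epsilon$. Consider a binary tree of depth $\ell$ in which each gate passes on one of two arguments, selected by a noiseless address variable for its level. It computes a function of $2^\ell+\ell$ variables with error $(1-\theta^\ell)/2$. This is below $\delta_\infty$ whenever $\theta^\ell>m_\infty$. Since $m_\infty\to0$ at the transition, $n_0$ must diverge as $\epsilon\to\epsilon^*$.

We have shown that, for odd fan-in, the typical-case recursion gives the exact worst-case error of carrying a bit through any number of layers. Below the threshold, it also gives the exact limiting error and convergence rate for all functions of sufficiently many variables. The constants $n_0$ and $c$ come from a compactness argument and are not explicit. The proofs use the independence of a gate's arguments and the oddness of $k$, so they leave open the least error of circuits with fan-out and of formulas with even fan-in.

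---

[1] J. von Neumann, in *Automata Studies* (Princeton University Press, Princeton, NJ, 1956), pp. 43–98.

[2] N. Pippenger, IEEE Trans. Inf. Theory **34**, 194 (1988).

[3] T. Feder, IEEE Trans. Inf. Theory **35**, 569 (1989).

[4] W. Evans and L. Schulman, IEEE Trans. Inf. Theory **45**, 2367 (1999).

[5] B. Hajek and T. Weller, IEEE Trans. Inf. Theory **37**, 388 (1991).

[6] W. Evans and L. Schulman, IEEE Trans. Inf. Theory **49**, 3094 (2003).

[7] W. Evans and N. Pippenger, IEEE Trans. Inf. Theory **44**, 1299 (1998).

[8] F. Unger, *Noise threshold for universality of 2-input gates*, arXiv:0711.0351.

[9] A. Mozeika, D. Saad, and J. Raymond, *Computing with Noise – Phase Transitions in Boolean Formulas*, arXiv:0908.3981.

[10] A. Mozeika, D. Saad, and J. Raymond, *Noisy Random Boolean Formulae – a Statistical Physics Perspective*, arXiv:1003.3806.

[11] A. Mozeika and D. Saad, *On reliable computation by noisy random Boolean formulas*, arXiv:1206.4851.

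[12] Y. Kanoria and A. Montanari, *Subexponential convergence for information aggregation on regular trees*, in Proc. 50th IEEE Conference on Decision and Control (2011).
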